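# Iterative projection onto convex sets of stochastic matrices: trading separable Bregman distances against projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex feasibility problem asks for a common point of finitely many convex sets. Bregman's method solves it with projections in one generalized distance, while the methods of Censor and Elfving and of Byrne allow a different distance for each set. We ask how many projections can be saved by having more distances available.

We answer this question for two convex sets of $m$ by $n$ stochastic matrices, with $n\ge m^5$ and the error measured in the worst row. The methods considered are deterministic, learn about the sets only through projections, and choose among $K$ separable Bregman distances fixed in advance. For $K\le4^m$, the best family and method need $m/\log(2K)$ projections to reach error $1/40$, up to factors logarithmic in $m$ and $n$. Thus one separable distance per set saves at most a logarithmic factor over Bregman's method with averaging. By contrast, a reweighted form of that method needs only $O(\log m\log n)$ projections, using distances drawn from an exponentially large family.

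For sufficiently large $n$ we also prove a lower bound of order $(m/\log(2K))^{1/8}$ for distances built from functions of whole rows and arbitrary quadratic forms.

## 1. Introduction

Many inverse problems ask for a table of conditional probabilities, such as the transition matrix of a Markov chain or the detection probabilities of a scanner. The unknown then lies in the set $X$ of $m$ by $n$ matrices $x$ whose rows $x_r$ belong to the probability simplex $\Delta\subset R^n$. We assume throughout that $m,n\ge2$. Data and prior knowledge confine $x$ to convex subsets of $X$.

**Example 1.** *If an input distribution $p$ produces the output distribution $q$, then $x$ satisfies $\sum_r p_rx_r=q$.*

**Example 2.** *Prior bounds $a_{rj}\le x_{rj}\le b_{rj}$ confine $x$ to a box.*

Given closed convex sets $C_1,\dots,C_I\subseteq X$ with a common point, we measure the quality of a reconstruction by

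$$\operatorname{err}(x)=\max_i\min_{c\in C_i}\|x-c\|,\qquad \|x\|=\max_r|x_r|_1 .$$

In this norm, two matrices are close when they give close outputs for every input distribution.

Bregman's *successive generalized projection* (SGP) method [3] projects onto the sets in turn, always in the same distance. Censor and Elfving [5] showed that a simultaneous method can give each set its own distance. Byrne [4] obtained the sequential *multidistance SGP* (MSGP) method and its block-iterative versions. Their aim was to make individual projections easier to compute, and their theorems concern convergence. We ask how far the use of several distances can reduce the *number* of projections.

Suppose that a deterministic method may choose among $K$ separable distances, fixed before the sets are known, and that it learns about the sets only through projections. Take two sets and $n\ge m^5$. We show that, to guarantee error at most $1/40$, the method needs more than

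$$\frac{m}{12000\log_2(2K)}$$

projections, whatever relaxation, extrapolation or memory it uses. For every $K\le4^m$, a reweighted SGP method matches this bound up to logarithmic factors. With $n=m^5$ the results are as follows.

| Separable distances available | Projections required with the best choice |
|---|---|
| One, or one for each of the two sets | $\Omega(m)$ and $O(m\log m)$ |
| A new one at every step, on a schedule fixed in advance | $\Omega(m/\log m)$ |
| $4^m$, selected as the iteration proceeds | $O(\log^2m)$ |

To our knowledge, no trade-off between the numbers of distances and of projections has been proved before.

Section 2 defines the class of methods and reviews earlier work. Section 3 presents the reweighted algorithm. In section 4 we construct pairs of sets that resist a given method. We apply the construction to separable distances in section 5 and to certain nonseparable distances in section 6.

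## 2. Background

For a Bregman function $f$, let $D_f$ be its distance and $P^f_C$ the associated projection onto $C$; see the appendix. In the next two algorithms, $i=k(\operatorname{mod}I)+1$.

**Algorithm 2.1 (the SGP of Bregman).** *Let $x^{k+1}=P^f_{C_i}(x^k)$.*

**Algorithm 2.2 (the MSGP of Byrne).** *Given Bregman functions with $D_h\ge D_{f_i}$ for all $i$, determine $x^{k+1}$ from*

$$\nabla h(x^{k+1})=\nabla h(x^k)-\nabla f_i(x^k)+\nabla f_i\big(P^{f_i}_{C_i}(x^k)\big).$$

Under the usual feasibility and zone consistency assumptions, both sequences converge to a common point of the sets [3, 4].

We consider a much larger class of methods. Let $\mathcal F$ be a family of $K$ Bregman functions whose zones contain the positive matrices of $X$.

**Definition 2.1.** *A query is a triple $(i,f,\xi)$, with $f\in\mathcal F$ and $\xi\in R^{m\times n}$. Its answer is the minimizer of $f(x)-\langle\xi,x\rangle$ over $C_i$. An $\mathcal F$-method with $T$ projections is a deterministic rule that makes $T$ queries and then returns a matrix $\hat x\in R^{m\times n}$. Each query, and the output, may depend in any way on the earlier answers.*

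The choice $\xi=\nabla f(z)$ gives $P^f_{C_i}(z)$. The SGP, the simultaneous method of [5], and the MSGP with its block-iterative versions are therefore $\mathcal F$-methods when their projection distances come from $\mathcal F$. The dominating function $h$ need not belong to $\mathcal F$. We do not allow distances to be designed from further knowledge of the sets, since such a distance could encode a solution.

**Definition 2.2.** *A function $g$ is separable if $g(x)=\sum_{r,j}g_{rj}(x_{rj})$, with each $g_{rj}$ differentiable and strictly convex on $(0,1)$. For an integer $\kappa\ge1$ and any differentiable $g$, we call $f$ $\kappa$-comparable to $g$ if*

$$D_g(x,z)\le D_f(x,z)\le\kappa D_g(x,z)$$

*for all positive $x,z\in X$.*

The Euclidean, Kullback–Leibler and Fermi–Dirac distances are separable, with any positive weights on the entries.

Convergence with Bregman distances that vary during the iteration was studied by Nguyen [12]. For recent rates for iterative Bregman projections, see Peyré [13]. Lower bounds are known for gradient methods under relative smoothness [7, 2], and for proximal steps in a prescribed Euclidean or $\ell_p$ geometry [16, 1]. Those bounds do not treat a choice among projection distances.

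Our lower bounds use the resisting-oracle principle of Nemirovsky and Yudin [11]. As in Guzmán and Nemirovski [10], the instance is revealed one piece at a time. Aguirre and Ostrovskii [2] exploit the fact that an entropic proximal step cannot greatly enlarge a small coordinate, and a related effect is at work in section 5.

Our algorithm adapts a rule of Ene, Nguyen and Vladu [9], who increase the coordinate weights of AdaGrad [8] according to the movement of the iterates. Sherman [14] also uses varying weights to avoid dependence on the dimension in the maximum norm.

## 3. Reweighting Bregman's SGP method

Fix an integer $G$ with $1\le G\le m$, and divide the rows into $G$ groups of at most $\lceil m/G\rceil$ rows each. For each group $\gamma$ let

$$D_\gamma(x,z)=\sum_{r\in\gamma}KL\big(x_r+\tfrac1n,\;z_r+\tfrac1n\big),$$

where $1/n$ is added to every entry. Shifted distances of this kind appear in [4, section 6]. A sum of all the $D_\gamma$ with positive weights is a separable Bregman distance whose zone contains $X$.

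Each shifted row has total mass two, and corresponding entries have ratio at most $n+1$. Together with Pinsker's inequality, this gives

$$\tfrac14|x_r-z_r|_1^2\le D_\gamma(x,z)\le\Lambda:=2\lceil m/G\rceil\log(n+1)\tag{3.1}$$

for $x,z\in X$ and $r\in\gamma$.

**Algorithm 3.1 (the reweighted SGP).** *Take $x^0\in X$ and $W^0_\gamma=1$. For $k=0,1,\dots$ and $i=k(\operatorname{mod}I)+1$, let $w^k_\gamma=\lfloor W^k_\gamma\rfloor$ and*

$$x^{k+1}=\operatorname*{argmin}_{x\in C_i}\sum_\gamma w^k_\gamma D_\gamma(x,x^k),\qquad
W^{k+1}_\gamma=W^k_\gamma+\frac{w^k_\gamma}{2\Lambda}D_\gamma(x^{k+1},x^k).$$

*After $R$ sweeps through the sets, return $\hat x=R^{-1}\sum_{l=0}^{R-1}x^{lI+1}$.*

For $G=1$ the weight does not affect the projection, so this is the SGP with one distance, followed by averaging.

**Theorem 3.1.** *Let $C_1,\dots,C_I\subseteq X$ be closed convex sets with a common point. Algorithm 3.1 uses distances from a family of at most $4^G$ members, independent of the sets. Its iterates converge to a common point, and*

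$$\operatorname{err}(\hat x)^2\le\frac{40\,I\,\lceil m/G\rceil\log(n+1)\log(2G)}{R}.\tag{3.2}$$

**Proof.** Let $c$ be a common point. Put $e^k_\gamma=D_\gamma(c,x^k)$ and $\delta^k_\gamma=D_\gamma(x^{k+1},x^k)$. Bregman's inequality (A.1) gives

$$2\Lambda\sum_\gamma(W^{k+1}_\gamma-W^k_\gamma)=\sum_\gamma w^k_\gamma\delta^k_\gamma\le\sum_\gamma w^k_\gamma(e^k_\gamma-e^{k+1}_\gamma).\tag{3.3}$$

The weights do not decrease and $0\le e^k_\gamma\le\Lambda$. Summation by parts therefore yields

$$\sum_{k<l}w^k_\gamma(e^k_\gamma-e^{k+1}_\gamma)\le w^0_\gamma e^0_\gamma+\sum_{0<k<l}(w^k_\gamma-w^{k-1}_\gamma)e^k_\gamma\le\Lambda W^l_\gamma .$$

Summing (3.3), we obtain $2(\sum_\gamma W^l_\gamma-G)\le\sum_\gamma W^l_\gamma$, that is,

$$\sum_\gamma W^l_\gamma\le2G.\tag{3.4}$$

There are $\binom{2G}{G}\le4^G$ vectors of $G$ positive integers with sum at most $2G$, which proves the first assertion. The integer weights are eventually constant, so convergence follows from that of the SGP.

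Since $w^k_\gamma\ge W^k_\gamma/2$ and $\delta^k_\gamma\le\Lambda$,

$$\log\frac{W^{k+1}_\gamma}{W^k_\gamma}\ge\log\Big(1+\frac{\delta^k_\gamma}{4\Lambda}\Big)\ge\frac{\delta^k_\gamma}{5\Lambda}.$$

By (3.1) and (3.4), every row satisfies

$$\sum_k|x^{k+1}_r-x^k_r|_1^2\le20\Lambda\log(2G).\tag{3.5}$$

The average $y^i=R^{-1}\sum_{l<R}x^{lI+i}$ lies in $C_i$, and

$$|y^i_r-\hat x_r|_1\le R^{-1}\sum_{k<RI}|x^{k+1}_r-x^k_r|_1 .$$

The Cauchy–Schwarz inequality and (3.5) give (3.2). □

## 4. Constructing the sets from the answers

From now on $I=2$, and we fix an $\mathcal F$-method with $T\ge1$ projections.

We first remove any difficulty at the boundary of the zones. Let $U$ be the matrix with all entries $1/n$. We shall place the sets inside $(U+X)/2$, and use $x\mapsto(U+x)/2$ as a change of variable. This preserves separability, comparability and the form of the functions in section 6. We may thus assume that the functions in $\mathcal F$ are differentiable and strictly convex on all of $X$, and that the comparisons hold there. An error greater than $1/20$ in the new variable is an error greater than $1/40$ in the original one.

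The idea is to let a few *marked* rows carry the disagreement between the sets. In these rows, answers about $C_1$ and $C_2$ stay near disjoint faces of a simplex. A convex constraint ties any departure from those faces to a displacement in other rows, where the distance in use is more strongly curved. Later queries can compensate for that displacement, so every step consumes new rows.

### 4.1. The construction

Put

$$N=T+20,\qquad s=10\lfloor\log_2(2K)\rfloor,\qquad\theta=\frac1{10T}.$$

The following data will be chosen before the first query:

- a set $S$ of $s$ marked rows and, for each $f\in\mathcal F$, a subset $S_f$ of at least $9s/10$ of them;
- for each $r\in S$, probability vectors $a_{r1},\dots,a_{rN}$ with disjoint supports and mean $\bar a_r$;
- for each unmarked row, a nonempty compact convex set $Z_r\subseteq\Delta$.

For a set $B$ of unmarked rows, write $Z_B=\prod_{r\in B}Z_r$. For $r\in S$, let $\Sigma_r$ be the simplex with vertices $(\bar a_r+a_{rv})/2$. Its barycentric coordinates are the affine functions

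$$u_{rv}(x)=2\sum_{j\in\operatorname{supp}a_{rv}}x_{rj}-\frac1N .$$

For arbitrary matrices $x$ and $y$,

$$\sum_v|u_{rv}(x)-u_{rv}(y)|\le2\|x-y\|.\tag{4.1}$$

Each pair $(r,v)$ is initially *free*, and may later receive a permanent label, 1 or 2. We maintain a compact convex set $Q_t$, beginning with

$$Q_0=\{x:\ x_r\in\Sigma_r\text{ for }r\in S,\quad x_r\in Z_r\text{ for }r\notin S\}.$$

Let $Q^i_t$ consist of the $x\in Q_t$ with $u_{rv}(x)=0$ for all pairs bearing the label $3-i$ after step $t$.

Suppose that query $t$ is $(i,f,\xi)$. Write $\phi_t=f-\langle\xi,\cdot\rangle$, and let $P$ be the set of earlier answers about $C_i$. We respond in three stages.

*Labelling.* For each selection $\nu=(\nu_r)_{r\in S_f}$ of one free index per row, let

$$Q(\nu)=\{x\in Q^i_{t-1}:\ u_{rv}(x)=0\text{ for all }r\in S_f\text{ and all free }v\ne\nu_r\}.$$

Choose the $\nu$ for which the minimum of $\phi_t$ over $\operatorname{conv}(P\cup Q(\nu))$ is least, and call that value $\mu$. Give the pairs $(r,\nu_r)$ the label $i$, and define

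$$\sigma_t(x)=\frac1s\sum_{r\in S_f}\ \sum_{v\text{ still free}}u_{rv}(x).$$

*Installing a gate.* A *gate* consists of a set $B$ of unmarked rows not used by earlier gates, a compact convex set $V$ with $Z_B\subseteq V\subseteq\Delta^B$, and a continuous concave function $\ell:V\to[0,1]$ that attains the value 1. We require that for every $y\in V$ there be a $y'\in Z_B$ with

$$\langle\nabla_B\phi_\tau(p^\tau),\,y-y'\rangle=0\qquad\text{for all }\tau<t.\tag{4.2}$$

Here $p^\tau$ is the answer at step $\tau$, and $\nabla_B$ is the gradient with respect to the rows in $B$. We obtain $Q_t$ from $Q_{t-1}$ by replacing the condition $x_B\in Z_B$ with

$$x_B\in V,\qquad\sigma_t(x)\le\ell(x_B).\tag{4.3}$$

*Answering.* The answer $p^t$ is the minimizer of $\phi_t$ over $\operatorname{conv}(P\cup Q^i_t)$. Fix a representation

$$p^t=(1-\lambda)p+\lambda q,\qquad p\in\operatorname{conv}P,\quad q\in Q^i_t,\quad0\le\lambda\le1,\tag{4.4}$$

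with $\lambda=1$ and no first term if $P$ is empty. We call $e=\lambda\sigma_t(q)\in[0,1]$ the *leak* of the gate.

Each marked row always retains at least 20 free indices. If the rows of every installed gate are placed where $\ell=1$, the inequalities (4.3) put no restriction on the marked rows. Hence all the sets $Q(\nu)$ and $Q^i_t$ are nonempty.

**Proposition 4.1.** *Suppose that at each step we install a gate with leak at most $\theta$. Then there are intersecting polytopes $C_1,C_2\subseteq X$ for which all the answers are correct and $\operatorname{err}(\hat x)>1/20$.*

**Proof.** After the method returns $\hat x$, choose in each marked row a free index $v_r$ minimizing $u_{rv}(\hat x)$. By the preceding observation, there is an $x^*\in Q^1_T\cap Q^2_T$ with $u_{rv_r}(x^*)=1$ for all $r\in S$. Let $C_i$ be the convex hull of $x^*$ and the answers about set $i$.

Suppose that step $\tau$ concerned set $i$. By optimality,

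$$H=\{x:\langle\nabla\phi_\tau(p^\tau),x-p^\tau\rangle\ge0\}$$

contains $Q^i_\tau$ and all answers about that set up to step $\tau$. Take $t>\tau$ and $q\in Q^i_t$. Replace the rows of each gate installed after step $\tau$ by the corresponding $y'$ from (4.2). This produces a member of $Q^i_\tau$ without changing the linear form defining $H$. Thus $Q^i_t\subseteq H$.

It follows that $H$ contains $x^*$ and, by induction, all later answers about set $i$. Therefore $C_i\subseteq H$, and $p^\tau$ minimizes $\phi_\tau$ over $C_i$.

To bound the error, let $\omega_i(x)$ be $1/s$ times the sum of $u_{rv}(x)$ over the pairs whose final label is $i$. The point $q$ in (4.4) satisfies $\omega_i(q)\ge9/10-\sigma_t(q)$. By induction, every answer $p^t$ about set $i$ has

$$\omega_i(p^t)\ge\tfrac9{10}-t\theta\ge\tfrac45.\tag{4.5}$$

Suppose that $c^i\in C_i$ and $\|\hat x-c^i\|\le1/20$ for $i=1,2$. In any marked row, (4.1) shows that the free coordinates of $\hat x$ sum to at most $11/10$. Hence $u_{rv_r}(\hat x)\le11/200$, and so $u_{rv_r}(c^i)<1/5$. The coefficient of $x^*$ in a convex representation of $c^i$ is therefore less than $1/5$.

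Now (4.5) gives $\omega_i(c^i)>16/25$. Since $\omega_1+\omega_2\le1$ on both sets,

$$\omega_1(c^1)-\omega_1(c^2)>\tfrac7{25}.$$

By (4.1), this difference is at most $2\|c^1-c^2\|\le1/5$, a contradiction. □

### 4.2. Comparing several gates

We shall find a gate with small leak by trying several and averaging their answers. For a random matrix $Y$ with finitely many values, write

$$J_f(Y)=Ef(Y)-f(EY)=E\,D_f(Y,EY).$$

Fix a step $t$ and perform the labelling. Then choose at random among finitely many gates with the same set $B$. The answer $Y$, the quantities $\lambda$ and $q$ in (4.4), and the leak $e$ become random.

**Lemma 4.1.** *Suppose that $\bar\lambda=E\lambda>0$ and that $\bar q=E(\lambda q)/\bar\lambda$ satisfies $\bar q_B\in Z_B$. Then there is a random matrix $Y'$ with $EY'=EY$, constant in the rows outside $S_f$, such that $Y'_r\in\Sigma_r$ for $r\in S_f$ and*

$$\sum_{r\in S_f}E|Y'_r-EY'_r|_1\le2s\,Ee.\tag{4.6}$$

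*Moreover, if $f$ is $\kappa$-comparable to $g$, then*

$$J_g(Y)\le\kappa J_g(Y').\tag{4.7}$$

**Proof.** For every gate we have $Q(\nu)\subseteq Q^i_t$, because $\sigma_t$ vanishes on $Q(\nu)$. Thus $\phi_t(Y)\le\mu$.

Each $q$ satisfies all the convex conditions defining $Q^i_{t-1}$, except possibly $q_B\in Z_B$. Hence $\bar q\in Q^i_{t-1}$. We can write $EY=(1-\bar\lambda)\bar p+\bar\lambda\bar q$ with $\bar p\in\operatorname{conv}P$, omitting the first term if $\bar\lambda=1$.

We round $\bar q$ independently in each row $r\in S_f$. Let $\beta_v=u_{rv}(\bar q)$ for the indices that were free before step $t$, and let $\beta$ be their sum. If $\beta>0$, select one of these indices with probability $\beta_v/\beta$ and move the whole mass $\beta$ to it. The resulting matrix $q'$ has mean $\bar q$.

For $\tau<t$, the function $\sigma_\tau$ counts either all of these indices of row $r$ or none, so rounding does not change it. Thus $q'\in Q(\nu')$ for one of the selections $\nu'$ considered in the labelling. By the definition of $\mu$, the matrix $Y'=(1-\bar\lambda)\bar p+\bar\lambda q'$ satisfies $\phi_t(Y')\ge\mu$. Since $Y$ and $Y'$ have the same mean,

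$$J_g(Y)\le J_f(Y)\le J_f(Y')\le\kappa J_g(Y').$$

When $v$ is selected, row $r$ of $\bar q$ moves by $\beta-\beta_v$ in the $\ell_1$ norm. Its expected movement is

$$\sum_v\frac{\beta_v}{\beta}(\beta-\beta_v)\le2(\beta-\beta_{\nu_r}),$$

as we see by treating the term $v=\nu_r$ separately. Summing over $r$ and multiplying by $\bar\lambda$ gives the bound $2s\bar\lambda\sigma_t(\bar q)=2s\,Ee$. □

### 4.3. Choosing the marked rows

The same marked rows must serve for every distance. The next lemma is the source of the factor $\log(2K)$.

**Lemma 4.2.** *Let $m\ge s$ and, for each $f\in\mathcal F$, let $A_f$ be a set of at most $m/120$ rows. Suppose that an independent random choice is made in each row, and that for each $f$ it is bad with probability at most $1/120$. Then there are an outcome of these choices and a set $S$ of $s$ rows with the following property. For every $f$, at least $9s/10$ rows of $S$ lie outside $A_f$ and have a choice that is not bad for $f$.*

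**Proof.** Draw $s$ rows without replacement, and put $k=s/10$. For fixed $f$, each draw can fail for either of two reasons. Any $k$ specified draws all fail with probability at most $2^k120^{-k}$. The probability of at least $k$ failures is therefore at most

$$\binom{10k}{k}60^{-k}\le(\mathrm e/6)^k<2^{-k}<1/K.$$

Sum over $f\in\mathcal F$. □

## 5. Separable distances

**Theorem 5.1.** *Let each of the $K$ members of $\mathcal F$ be $\kappa$-comparable to a separable function. Suppose that*

$$m\ge12000\,\kappa T\log_2(2K),\qquad n\ge10^9T^5.$$

*Then every $\mathcal F$-method with $T$ projections has error greater than $1/40$ for some pair of intersecting polytopes of positive stochastic matrices.*

**Proof.** Make the change of variable of section 4, and put

$$L=20TN,\qquad\alpha=\frac1{2L},\qquad M=40TL.$$

Since $N\le21T$, we have $n\ge120LM$.

*The initial data.* For $f\in\mathcal F$, with comparison function $g$, let

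$$\chi_{rj}=g'_{rj}(\theta/2)-g'_{rj}(\alpha)>0.$$

In each row, call the $M$ columns with the largest $\chi_{rj}$ *steep* for $f$, and let $w_r$ be the least of these $M$ values. Let $A_f$ consist of the $10\kappa sT\le m/120$ rows with the largest $w_r$, and put $w=\min_{r\in A_f}w_r$. Ties are broken arbitrarily. All these quantities depend on $f$.

In each row choose $L$ columns uniformly at random. Call the choice bad for $f$ if it contains a steep column; this has probability at most $LM/n\le1/120$. Lemma 4.2 supplies the columns, the set $S$ and the subsets $S_f$.

In each marked row, divide the chosen columns into $N$ sets of size $20T$, and let $a_{rv}$ be uniform on the $v$th set. Every point of $\Sigma_r$ has entries in $[\alpha,\theta/2]$ in the chosen columns and zero elsewhere. For $r\in S_f$, those columns satisfy $\chi_{rj}\le w_r\le w$. Consequently,

$$\sum_jD_{g_{rj}}(y_j,y'_j)\le w|y-y'|_1\qquad(y,y'\in\Sigma_r,\ r\in S_f).\tag{5.1}$$

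For unmarked rows take $Z_r=\Delta$.

*The gates.* Suppose that query $t$ uses $f$. Choose a set $B\subseteq A_f$ of $9\kappa s$ unmarked, unused rows. This is possible because $s+9\kappa sT\le|A_f|$. List the steep columns of row $r$ as $j(r,1),\dots,j(r,M)$. For $c=1,\dots,M$ define a gate by

$$V=\Delta^B,\qquad\ell_c(y)=\min_{r\in B}y_{r,j(r,c)}.$$

Condition (4.2) holds with $y'=y$.

Suppose that all the leaks $e_c$ exceed $\theta$. Choose $c$ uniformly and let $Y$ be the answer. Since $Z_B=V$, lemma 4.1 applies. Together with (5.1) it gives

$$J_g(Y)\le2\kappa sw\,Ee.\tag{5.2}$$

Fix $r\in B$. When gate $c$ is used, (4.3) and (4.4) show that $Y_{r,j(r,c)}\ge e_c$. At most $1/\alpha=2L$ entries of $EY_r$ exceed $\alpha$. Discard the indices $c$ that correspond to such entries. Their leaks sum to at most $2L=M\theta/2$, which is less than half of $\sum_ce_c$.

For each remaining $c$, put $j=j(r,c)$ and $z=EY_{rj}\le\alpha$. When that gate is used,

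$$D_{g_{rj}}(Y_{rj},z)=\int_z^{Y_{rj}}\big(g'_{rj}(\zeta)-g'_{rj}(z)\big)\,d\zeta\ge(e_c-\theta/2)\chi_{rj}\ge\tfrac12we_c .$$

Row $r$ therefore contributes at least $w\,Ee/4$ to $J_g(Y)$. All other contributions are non-negative, so

$$J_g(Y)\ge\tfrac94\kappa sw\,Ee,$$

contrary to (5.2). Thus some gate has leak at most $\theta$, and proposition 4.1 completes the proof. □

Let $T^*(K)$ be the least positive integer $T$ for which some family of at most $K$ separable Bregman functions admits a method with $T$ projections and error at most $1/40$. The guarantee is required for all intersecting pairs of compact convex sets of positive stochastic matrices.

**Corollary 5.1.** *There is an absolute constant $c_0$ such that, for $n\ge m^5$ and $1\le K\le4^m$,*

$$\frac{m}{12000\log_2(2K)}<T^*(K)\le c_0\,\frac{m\log m\log n}{\log_2(2K)}.$$

*In addition, $T^*(1)\le c_0\,m\log n$.*

**Proof.** If $T$ is at most the left-hand side, both hypotheses of theorem 5.1 hold with $\kappa=1$. For the upper bounds, use theorem 3.1 with $G=\max\{1,\lfloor\log_4K\rfloor\}$. Then $G\le m$ and $\log_2(2K)\le5G$, and one distance suffices when $G=1$. □

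The table in the introduction follows. For its second line, note that a schedule of $T$ distances fixed in advance has $K\le T$.

## 6. Distances that couple the entries

Since the error is measured in the worst row, one might try a nonseparable function that emphasizes particular rows, such as a sum of exponentials of the negative row entropies. One might also use a general quadratic form, as in the split-feasibility algorithms of [4, section 5]. We cover both possibilities by considering

$$g(x)=\sum_rg_r(x_r)+\langle x,Hx\rangle,\tag{6.1}$$

where each $g_r$ is differentiable near every positive probability vector and $H$ is a symmetric operator on $R^{m\times n}$.

**Theorem 6.1.** *Let each of the $K$ members of $\mathcal F$ be $\kappa$-comparable to a function of the form (6.1). Suppose that*

$$m\ge3\cdot10^{12}\,\kappa T^8\log_2(2K),\qquad n\ge Km(T+20)^2.$$

*Then the conclusion of theorem 5.1 holds. If all the quadratic terms are absent, the condition on $n$ may be replaced by $n\ge T+20$.*

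**Proof.** Again we make the change of variable of section 4.

*Removing the coupling between rows.* In every row we choose probability vectors $a_{r1},\dots,a_{rN}$ with disjoint supports. If there are no quadratic terms, take unit vectors.

Otherwise proceed by induction on $r$. Write $y^{(r)}$ for the matrix with $y$ in row $r$ and zeros elsewhere. Consider the $K(r-1)N$ linear forms

$$y\mapsto\langle y^{(r)},Ha_{r'v}^{(r')}\rangle,$$

where $r'<r$, $1\le v\le N$, and $H$ runs through the operators for the members of $\mathcal F$. Apply Tverberg's theorem to the images of the $n$ unit vectors under these forms. It gives $N$ probability vectors with disjoint supports on which each form takes a common value. These are the $a_{rv}$.

On the product of the simplices $\operatorname{conv}\{a_{r1},\dots,a_{rN}\}$, each quadratic cross term now depends only on the earlier of its two rows. All our points will lie in this product. After renaming, we may therefore write $g(x)=\sum_rg_r(x_r)$ there. Each $g_r$ is strictly convex on its simplex, since $\kappa D_g\ge D_f$.

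*The initial data.* Put $\rho=\theta/N$ and $b=T+2\kappa s/\rho^2$, and note that $1/\rho$ is an even integer. For each $f$, with comparison function $g$, define

$$\psi_{rv}(\zeta)=D_{g_r}\big(\bar a_r+\zeta(a_{rv}-\bar a_r),\,\bar a_r\big),\qquad-1/N\le\zeta\le1,$$

and let $w_r=\max_v\psi_{rv}(1/2)>0$. Let $A_f$ consist of the $4TbN/\rho$ rows with the largest $w_r$, and put $w=\min_{r\in A_f}w_r$. Using $b\le3\kappa s/\rho^2$ and $N\le21T$, we find that $|A_f|\le m/120$.

Consider the second differences

$$\psi_{rv}(\zeta+\rho)+\psi_{rv}(\zeta-\rho)-2\psi_{rv}(\zeta),\qquad\zeta\in\{0,\rho,\dots,1/2\}.\tag{6.2}$$

For fixed $v$ there are at most $1/\rho$ of them. By convexity and $\psi_{rv}(0)=0$, their sum is

$$\psi_{rv}(\tfrac12+\rho)-\psi_{rv}(\tfrac12)+\psi_{rv}(-\rho)\ge2\rho\,\psi_{rv}(\tfrac12).$$

Thus at least one pair $(v,\zeta)$ makes (6.2) at least $2\rho^2w_r$.

Choose a pair $(v,\zeta)$ uniformly and independently in each row. Call the row *curved* for $f$ if this inequality holds, which has probability at least $\rho/N$. The expected number of curved rows in $A_f$ is at least $4Tb$. By Chernoff's bound, there are fewer than $2Tb$ with probability at most $\exp(-Tb/2)<1/K$. Fix choices for which every $A_f$ has at least $2Tb$ curved rows.

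Using the pair chosen in row $r$, set

$$z_r=\bar a_r+\zeta(a_{rv}-\bar a_r),\qquad d_r=(a_{rv}-\bar a_r)/N.$$

The points $z_r\pm d_r$ lie in the simplex of that row. For curved rows in $A_f$,

$$\tfrac12\big(g_r(z_r+\theta d_r)+g_r(z_r-\theta d_r)\big)-g_r(z_r)\ge\rho^2w.\tag{6.3}$$

Apply lemma 4.2, with no bad choices, to obtain $S$, and let $S_f=S\setminus A_f$. For unmarked rows take $Z_r=\{z_r\}$.

If $r\in S_f$, the convex function $D_{g_r}(\cdot,\bar a_r)$ is at most $w_r\le w$ at the vertices of $\Sigma_r$. Every random vector $y$ in $\Sigma_r$ therefore satisfies

$$J_{g_r}(y)=E\,D_{g_r}(y,\bar a_r)-D_{g_r}(Ey,\bar a_r)\le w.\tag{6.4}$$

*The gates.* Suppose that query $t$ uses $f$. Choose a set $B\subseteq A_f$ of $b$ curved, unmarked, unused rows, which is possible since $s+Tb\le2Tb$. Let $\eta$ be a vertex of the nonempty polytope

$$\Big\{\eta\in[-1,1]^B:\ \sum_{r\in B}\eta_r\langle\nabla_r\phi_\tau(p^\tau),d_r\rangle=0\text{ for all }\tau<t\Big\}.$$

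At least $b-T$ coordinates of $\eta$ equal $\pm1$. Define two gates by

$$V^\pm=\{(z_r\pm y\eta_rd_r)_{r\in B}:\ 0\le y\le1\},\qquad\ell=y.$$

Both satisfy (4.2).

Suppose that both leaks exceed $\theta$. All earlier answers equal $z_r$ in each row of $B$. By (4.3) and (4.4), the two new answers have rows $z_r\pm y_\pm\eta_rd_r$, with $y_\pm>\theta$. Select the plus gate with probability $y_-/(y_++y_-)$ and the minus gate otherwise. Then $EY_B=z_B$, and hence $\bar q_B=z_B$. Lemma 4.1 and (6.4) give

$$J_g(Y)\le\kappa sw.$$

On the other hand, take $r\in B$ with $|\eta_r|=1$. Outside $[-\theta,\theta]$, the convex function $y\mapsto g_r(z_r+yd_r)$ lies above its secant through $\pm\theta$. The displacement of $Y_r$ lies outside that interval and has mean zero, so (6.3) gives $J_{g_r}(Y_r)\ge\rho^2w$. Therefore

$$J_g(Y)\ge(b-T)\rho^2w=2\kappa sw,$$

a contradiction. One of the two gates has leak at most $\theta$, and proposition 4.1 applies. □

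## 7. Summary

We have counted the projections needed to come within $1/40$ of two intersecting convex sets of stochastic matrices, with error measured in the worst row and $n\ge m^5$. For deterministic methods that choose among $K\le4^m$ separable distances fixed in advance, the answer is $m/\log(2K)$ up to logarithmic factors.

In this setting, no choice of dominating function, relaxation or control lets the MSGP with fixed separable distances improve on the averaged SGP by more than a factor $O(\log n)$ in the worst case. Choosing the distances in response to the iterates can reduce the count to $O(\log m\log n)$. The family from which they are chosen must then be very large, although algorithm 3.1 describes each member by only $m$ integer weights.

A polynomial lower bound persists for the nonseparable distances of theorem 6.1. We have not treated arbitrary nonseparable distances or randomized methods, and we have not determined the exact logarithmic factors.

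## Appendix. Bregman distances and standard inequalities

We use the definition of a Bregman function in [6]. Such a function $f$ is strictly convex and continuously differentiable on an open convex set, called its zone. Its distance is

$$D_f(x,z)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle,$$

and we use the same formula for any differentiable function. The projection $P^f_C(z)$ minimizes $D_f(\cdot,z)$ over $C$. If $z$ and the compact convex set $C$ lie in the zone, then *Bregman's inequality* [3] holds for all $c\in C$:

$$D_f(c,z)\ge D_f\big(c,P^f_C(z)\big)+D_f\big(P^f_C(z),z\big).\tag{A.1}$$

The Kullback–Leibler distance is $KL(p,q)=\sum_j\big(p_j\log(p_j/q_j)+q_j-p_j\big)$. For positive vectors of equal total mass $a$, *Pinsker's inequality* states that $KL(p,q)\ge|p-q|_1^2/(2a)$.

We use *Chernoff's bound* in the following form. A sum of independent Bernoulli variables with mean at least $a$ is less than $a/2$ with probability at most $\exp(-a/8)$.

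*Tverberg's theorem* [15] states that any list of at least $(D+1)(N-1)+1$ points in $R^D$ can be divided into $N$ parts whose convex hulls have a common point.
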